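# Sharp Limits of the S-Lemma Approximation for Distributionally Robust Joint Chance Constraints with Symmetric Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zymler, Kuhn and Rustem use the S-lemma to approximate a distributionally robust joint chance constraint with given mean, covariance and support. We determine how conservative their approximation can be under optimal scaling when the support is an intersection of $l$ ellipsoids or slabs centered at the mean. Assume that the moments remain attainable after the support is shrunk by a factor $\rho$, and exclude the degenerate case of a constraint boundary that merely touches the support. For a fixed risk level $\epsilon$ and $\rho^2\le1-\epsilon$, the approximation overstates the risk by the worst-case factor
$$(1+o(1))\max\left\{1,\ \frac{\epsilon+2\rho^2\ln l}{1-\rho^2}\right\}\qquad(l\to\infty).$$
It is exact up to the threshold $\rho^2\sim(1-\epsilon)/(2\ln l)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method remains exact at all risk levels up to $\epsilon$ when this threshold is raised by any constant factor. For fixed $\rho$ with $\rho^2\le 1-\epsilon$ and unrestricted $l$, the worst-case factor for $m$ inequalities has order $1+\sqrt{\epsilon m}$.

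## 1 Introduction

Many decision problems under uncertainty contain a *distributionally robust joint chance constraint*
$$\pi(x):=\sup_{\mathbb P\in\mathcal P_\Xi}\mathbb P\left(L_i(x,\tilde\xi)>0\text{ for some }i=1,\dots,m\right)\le\epsilon. \tag{1}$$
Here $L_i(x,\xi)=y_i^0(x)+y_i(x)^\top\xi$ is biaffine and $\epsilon\in(0,1)$. The set $\mathcal P_\Xi$ consists of the distributions on $\Xi\subseteq\mathbb R^k$ with a prescribed mean and a prescribed covariance matrix $\Sigma$. We call $\pi(x)$ the *risk* of the decision $x$.

For $\Xi=\mathbb R^k$, the risk is the value of a semidefinite program (SDP), see Vandenberghe *et al.* [13]. In this case Zymler *et al.* [15] show that an optimally scaled Worst-Case Conditional Value-at-Risk (CVaR) constraint is essentially equivalent to (1). When $\Xi$ is described by $l$ quadratic inequalities, they apply the S-lemma and obtain a conservative system of matrix inequalities [15, Theorem 3.7]. They give no bound on its conservatism.

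Some conservatism is to be expected. Bertsimas and Popescu [3] show that second-order moment problems with support constraints can be NP-hard, and Pitowsky [11] shows that it is already hard to recognize the second moments of binary vectors. Accordingly, the recent exact formulations of Unluturk *et al.* [12] for binary and nonnegative supports use completely positive cones. Tractable models can be obtained by changing the information. Delage and Ye [5] only bound the covariance from above, while Hanasusanto *et al.* [7] and Xie and Ahmed [14] identify other ambiguity sets for which joint chance constraints are convex. These results do not say what happens in (1) when the given moments fit comfortably into the support.

The closest quantitative work concerns quadratic maximization over $l$ concentric ellipsoids. Nemirovski *et al.* [10] prove that the worst-case gap of its SDP relaxation has order $\ln l$. See also the approximate S-lemma of Ben-Tal *et al.* [2] and the lower bound of Alon *et al.* [1] for the cube. Our upper bound in terms of $l$ builds on this work. The known lower bounds do not transfer directly, because they exhibit a matrix that is *not* a covariance matrix on the support, whereas $\Sigma$ is one by assumption. In our examples the unattainable matrix appears only after the violating scenarios have been subtracted from $\Sigma$.

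We measure how tightly the moments fit by the *load*. This is the smallest factor by which $\Xi$ can be scaled about the mean while still carrying a distribution with these moments. Throughout, $\Xi$ is an intersection of ellipsoids or slabs centered at the mean, and no constraint function has maximum exactly zero on $\Xi$. Our contributions are the following.

1. In Section 2 we bound the factor by which the approximation overstates the risk when the load is at most $\rho<1$. One bound is independent of $m$ and $k$, and the other is independent of $l$ and $k$.
2. In Section 3 we construct matching examples for $\rho^2\le1-\epsilon$. The first bound is asymptotically sharp for every fixed $\epsilon$, including its constant. The second has the right order for every fixed $\rho$.
3. In Section 4 we show that checking (1) exactly becomes NP-hard, under randomized reductions, at asymptotically the same load at which the approximation ceases to be exact.

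All our examples have a scalar decision and only right-hand side uncertainty.

**Notation.** Random vectors carry tildes, $|\cdot|$ is the Euclidean norm, and $e_j$ is a standard basis vector. We write $A\preceq B$ if $B-A$ is positive semidefinite. A measure is *symmetric* if it is invariant under $\xi\mapsto-\xi$.

## 2 Guarantees for the S-Lemma Approximation

We first recall the approximation and define its loss. We then bound the loss by turning each rejection of a decision into a distribution under which that decision is risky.

**Distributional Assumptions.** The mean is zero, $\Sigma\succ0$, and $\mathcal P_\Xi\neq\emptyset$. The support is a bounded set
$$\Xi=\{\xi: w_j(\xi)\le0,\ j=1,\dots,l\},\qquad w_j(\xi)=\xi^\top A_j\xi-1,\qquad A_j\succeq0 .$$
It is the unit ball of the norm $\|\xi\|_\Xi=\max_j(\xi^\top A_j\xi)^{1/2}$. A constraint in which $A_j$ has rank one is a *slab*. We put $\Omega=\operatorname{diag}(\Sigma,1)$.

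### 2.1 The Approximation and Its Loss

For a symmetric matrix $M$ of order $k+1$, let $q_M(\xi)=[\xi^\top\,1]\,M\,[\xi^\top\,1]^\top$. Let $\mathcal Y(\epsilon)$ be the set of decisions $x$ for which there are $M$, $\beta\in\mathbb R$, scaling parameters $\alpha_i>0$ and multipliers $\tau_{ij}\ge0$ such that
$$\begin{aligned}
&\beta+\epsilon^{-1}\operatorname{Tr}(\Omega M)\le0,\\
&q_M(\xi)+\textstyle\sum_j\tau_{0j}w_j(\xi)\ge0 &&\forall\xi\in\mathbb R^k,\\
&q_M(\xi)+\textstyle\sum_j\tau_{ij}w_j(\xi)\ge\alpha_iL_i(x,\xi)-\beta &&\forall\xi\in\mathbb R^k,\ i=1,\dots,m.
\end{aligned}\tag{2}$$
This is the union, over all scalings, of the sets in [15, Theorem 3.7]. That theorem states that $x\in\mathcal Y(\epsilon)$ implies $\pi(x)\le\epsilon$. For fixed $x$, system (2) is a semidefinite feasibility problem.

A decision $x$ is *regular* if $\max_{\xi\in\Xi}L_i(x,\xi)\ne0$ for every $i$. Degenerate constraint functions require a similar exclusion even without support information, see [15, Remark 3.2]. The *loss* of an instance at level $\epsilon$ is the infimum of all $\Lambda\ge1$ such that
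$$\pi(x)\le\epsilon/\Lambda\ \Longrightarrow\ x\in\mathcal Y(\epsilon)\qquad\text{for all regular }x. \tag{3}$$
The approximation is *exact* if (3) holds with $\Lambda=1$.

### 2.2 Attainable Covariance Matrices

Let $K=\operatorname{conv}\{\xi\xi^\top:\xi\in\Xi\}$, which is compact. For $C\succeq0$ define
$$\gamma(C)=\min\{t\ge0:C\in tK\}.$$
This function is subadditive and positively homogeneous. We have $\gamma(C)\le t^2$ exactly when $C$ is the covariance matrix of a symmetric distribution on $t\Xi$. Hence the load equals $\gamma(\Sigma)^{1/2}$. Moreover, $\operatorname{Tr}(A_jC)\le\gamma(C)$, and $C$ is the second moment of a symmetric measure on $\Xi$ with total mass $\gamma(C)$.

Part (ii) of the next lemma is a dual form of the logarithmic bound in [10].

**Lemma 2.1** *(i) Every square integrable $\tilde\zeta$ satisfies $\gamma(\mathbb E\,\tilde\zeta\tilde\zeta^\top)\le\mathbb E\|\tilde\zeta\|_\Xi^2$.*

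*(ii) If $0\preceq D\preceq\Sigma$, then $\gamma(D)\le\kappa\,\gamma(\Sigma)$, where $\kappa=(1+\sqrt{2\ln l})^2$.*

**Proof:** Unless $\tilde\zeta=0$ almost surely, the matrix $\mathbb E\,\tilde\zeta\tilde\zeta^\top/\mathbb E\|\tilde\zeta\|_\Xi^2$ is a weighted average of the matrices $\zeta\zeta^\top/\|\zeta\|^2_\Xi\in K$. This proves (i).

For (ii), assume $\gamma(\Sigma)=1$ and let $\tilde\zeta$ be centered Gaussian with covariance $D$. Then $\operatorname{Tr}(A_jD)\le1$, which settles the case $l=1$. It also gives $\mathbb E\exp(t\tilde\zeta^\top A_j\tilde\zeta)\le(1-2t)^{-1/2}$ for $0<t<1/2$. For $l\ge2$, put $v=\sqrt{2\ln l}$ and $2t=v/(1+v)$. Jensen's inequality yields
$$\mathbb E\|\tilde\zeta\|_\Xi^2\le t^{-1}\ln\left(l(1-2t)^{-1/2}\right)=(1+1/v)\left(v^2+\ln(1+v)\right)\le(1+v)^2 .$$
The claim now follows from (i). ∎

### 2.3 Upper Bounds on the Loss

**Theorem 2.1** *Suppose that the load is at most $\rho\in(0,1)$. Then (3) holds for each of*
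$$\Lambda_1=\max\left\{1,\frac{\epsilon+\rho^2(2+\sqrt{2\ln l})^2}{1-\rho^2}\right\},\qquad \Lambda_2=\max\left\{1,\frac{2\epsilon+\sqrt{\epsilon m}}{1-\rho}\right\}.$$

**Proof:** Let $x\notin\mathcal Y(\epsilon)$ be regular, and let $\theta$ be $1/\Lambda_1$ or $1/\Lambda_2$. We show that $\pi(x)>\theta\epsilon$.

For every $p>\epsilon$ close enough to $\epsilon$, Lemma A.1 in the Appendix provides at most $m$ violating points $z_i\in\Xi$, with weights $p_i$ of total mass $p$, such that
$$S+\frac{uu^\top}{1-p}\preceq\Sigma,\qquad\text{where}\quad S=\sum_ip_iz_iz_i^\top,\quad u=\sum_ip_iz_i. \tag{4}$$
Put $B=S+\theta uu^\top/(1-\theta p)$, so that $0\preceq B\preceq\Sigma$. Place mass $\theta p_i$ at each $z_i$. Spread the remaining mass symmetrically around the point $-\theta u/(1-\theta p)$, with conditional covariance $(\Sigma-\theta B)/(1-\theta p)$.

The resulting distribution has mean zero, covariance $\Sigma$, and violation probability at least $\theta p>\theta\epsilon$. It can be chosen on $\Xi$ provided that
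$$\theta\|u\|_\Xi+\sqrt{(1-\theta p)\,\gamma(\Sigma-\theta B)}\le1-\theta p. \tag{5}$$
It remains to verify (5).

Assume first that $\theta=1/\Lambda_1$. Since $S\succeq uu^\top/p$, inequality (4) gives $uu^\top\preceq p(1-p)\Sigma$, and therefore $\|u\|_\Xi\le\rho\sqrt{1-\theta p}$. Writing $\Sigma-\theta B=(1-\theta)\Sigma+\theta(\Sigma-B)$, we obtain $\gamma(\Sigma-\theta B)\le\rho^2(1-\theta+\theta\kappa)$ from Lemma 2.1. Thus (5) follows from
$$\rho^2\left(\theta+\sqrt{1-\theta+\theta\kappa}\right)^2\le\rho^2\left(1+\theta(\kappa+2\sqrt\kappa)\right)\le1-\theta(\epsilon+\rho^2)\le1-\theta p .$$
The middle inequality uses the definition of $\Lambda_1$, and the last holds for $p\le\epsilon+\rho^2$.

Assume next that $\theta=1/\Lambda_2$. After a linear change of coordinates, $\Sigma=I$. Since $B\preceq I$ has rank at most $m$, we have $\operatorname{Tr}B\le m$. Also, $B$ is a nonnegative combination of outer products of the points $z_i$ and $u/p$ of $\Xi$, with total weight $W=p/(1-\theta p)$. The triangle and Cauchy–Schwarz inequalities therefore give
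$$\|Bv\|_\Xi^2\le W\,v^\top Bv\qquad\forall v\in\mathbb R^k .$$
Let $\tilde\xi\in\rho\Xi$ have second moment $I$, and put $\Phi=(I+(I-\theta B)^{1/2})^{-1}\preceq I$. Then
$$\tilde\zeta=(I-\theta B)^{1/2}\tilde\xi=\tilde\xi-\theta B\Phi\tilde\xi$$
has second moment $I-\theta B$. By Lemma 2.1(i) and Minkowski's inequality,
$$\gamma(I-\theta B)^{1/2}\le\rho+\theta\sqrt{W\operatorname{Tr}(\Phi B\Phi)}\le\rho+\theta\sqrt{Wm}.$$
As $\|u\|_\Xi\le p$, condition (5) follows from $\rho\sqrt{1-\theta p}+\theta(2p+\sqrt{pm})\le1$. This holds strictly at $p=\epsilon$, and hence for all nearby $p$. ∎

**Corollary 2.1** *If the load is at most $\rho$, the approximation is exact whenever*
$$\rho^2\le\frac{1-\epsilon}{1+(2+\sqrt{2\ln l})^2}\qquad\text{or}\qquad\rho\le1-2\epsilon-\sqrt{\epsilon m}.$$

**Example 2.1** The reservoir model in [15, Section 4] has support $[0,2]^5$, which we write as five slabs. The inflows have mean 1 and standard deviation 0.1. Adjacent periods have correlation $1/4$, and all other correlations vanish.

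These correlations are attained by random signs. With probability $1/4$, tie together the periods in each of the pairs $(1,2)$ and $(3,4)$. With probability $1/4$, do so for $(2,3)$ and $(4,5)$. Otherwise use independent signs. The load is therefore 0.1, and by Corollary 2.1 the optimally scaled approximation is exact at all risk levels tested there.

## 3 Sharpness of the Guarantees

We now construct a chance constraint for which (2) gains nothing from support information. We then choose supports on which its true risk is small.

### 3.1 A Constraint That the Approximation Rejects

Let $d\ge4$ be a power of 4. The explicit Kerdock construction [4] gives $d/2$ orthonormal bases of $\mathbb R^d$ whose vectors have entries $\pm d^{-1/2}$, such that vectors from different bases have inner product $\pm d^{-1/2}$. Let $k=d^2/2$, and collect these vectors as the columns of $V\in\mathbb R^{d\times k}$. Then $VV^\top=(d/2)I$. Define
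$$b=\epsilon^{-1/2},\qquad \Pi=\tfrac2dV^\top V,\qquad H=V^\top V-I,\qquad z_i=\tfrac{2b}dV^\top e_i\quad(i=1,\dots,d).$$
The matrix $\Pi$ is an orthogonal projector with diagonal entries $2/d$. The matrix $H$ has zero diagonal, and its entries are at most $d^{-1/2}$ in absolute value. Direct calculation gives
$$Vz_i=be_i,\qquad \Pi z_i=z_i,\qquad\|Hz_i\|_\infty\le\frac b{\sqrt d},\qquad\frac\epsilon d\sum_iz_iz_i^\top=\frac\Pi k. \tag{6}$$
Take $\Sigma=I/k$, a scalar decision $x$, and the $m=2d$ inequalities
$$\pm(V\tilde\xi)_i\le x,\qquad i=1,\dots,d. \tag{7}$$
Every distribution with these moments satisfies
$$\mathbb E|\tilde\xi|^2=1,\qquad\mathbb E|\Pi\tilde\xi|^2=2/d,\qquad\mathbb E\,\tilde\xi^\top H\tilde\xi=0. \tag{8}$$

**Lemma 3.1** *If $\Xi$ contains all $z_i$ and the load is at most $\sqrt{1-\epsilon}$, then every $x<b$ is regular and lies outside $\mathcal Y(\epsilon)$.*

**Proof:** Each inequality in (7) is violated by one of the points $\pm z_i$, so $x$ is regular. Let $\tilde\zeta$ be centered Gaussian with covariance $(I-\Pi)/(k(1-\epsilon))\preceq\Sigma/(1-\epsilon)$. Then $\mathbb E\,w_j(\tilde\zeta)\le0$ for all $j$.

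If (2) held, we would have $\mathbb E\,q_M(\tilde\zeta)\ge0$ and $q_M(\pm z_i)>-\beta$. By (6),
$$\operatorname{Tr}(\Omega M)=(1-\epsilon)\,\mathbb E\,q_M(\tilde\zeta)+\frac\epsilon{2d}\sum_i\left(q_M(z_i)+q_M(-z_i)\right)>-\epsilon\beta .$$
This contradicts the first line of (2). ∎

**Remark 3.1** The lemma survives two standard ways of tightening the S-lemma. The covariance of $\tilde\zeta$ is dominated by that of a centered distribution on $\Xi$. Hence $\tilde\zeta$ satisfies in expectation every convex quadratic inequality valid on $\Xi$. By Cauchy–Schwarz, the same holds for every product of two valid linear inequalities. All such inequalities may therefore be added to the list of the $w_j$.

### 3.2 Dependence on the Number of Inequalities

**Theorem 3.1** *Let $0<\rho\le\sqrt{1-\epsilon}$, and let $d\ge4$ be a power of 4. There is an instance with polyhedral support, load at most $\rho$ and $m=2d$ inequalities whose loss is at least $\rho^2\sqrt{\epsilon d}/52$.*

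**Proof:** Let $\Xi$ be the convex hull of the points $\pm e_j/\rho$ and $\pm z_i$. The uniform distribution on the $\pm e_j$ shows that the load is at most $\rho$.

Every $\xi\in\Xi$ can be written as $a+z$ with $\|a\|_1\le1/\rho$ and $z\in\operatorname{conv}\{\pm z_i\}$. Since $\Pi z=z$, we have $z^\top Hz=(1-2/d)|Vz|^2$. Thus
$$\tfrac12|Vz|^2\le z^\top Hz=\xi^\top H\xi-2a^\top Hz-a^\top Ha\le\xi^\top H\xi+\frac{3b}{\rho^2\sqrt d}.$$
Together with $\|Va\|_\infty\le1/(\rho\sqrt d)$, this gives
$$\|V\xi\|_\infty^2\le2|Vz|^2+2\|Va\|_\infty^2\le4\xi^\top H\xi+\frac{13b}{\rho^2\sqrt d}.$$
By (8) and Markov's inequality, $\pi(b/2)\le52\epsilon/(\rho^2\sqrt{\epsilon d})$. On the other hand, $b/2\notin\mathcal Y(\epsilon)$ by Lemma 3.1. ∎

Inequalities can be repeated, and the loss is always at least 1. For fixed $\rho\le\sqrt{1-\epsilon}$ and unrestricted $l$, Theorems 2.1 and 3.1 therefore show that the worst-case loss has order $1+\sqrt{\epsilon m}$.

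### 3.3 Dependence on the Number of Support Constraints

We next build a support from at most $l$ slabs. In this subsection $\epsilon$ is fixed and $l\to\infty$. Put
$$s=\left\lfloor2\ln l-(\ln l)^{4/5}\right\rfloor,$$
and let $d$ be the smallest power of 4 with $d\ge s^{16}$. Both $d$ and $k$ are polylogarithmic in $l$.

Split each $w\in\mathbb R^k$ as $w=a(w)+r(w)$, where $a(w)$ keeps the $s^4$ entries of largest absolute value, with ties broken by index. Then
$$\|a(w)\|_1\le s^2|w|,\qquad\|r(w)\|_\infty\le s^{-2}|w|. \tag{9}$$
Define
$$\varphi(w)=\left(|a(w)|^2+s|r(w)|^2\right)^{1/2}=\left(|w|^2+(s-1)|r(w)|^2\right)^{1/2}.$$
This is a minimum of weighted Euclidean norms with weights 1 and $s$, so it is $\sqrt s$-Lipschitz.

Let $\mathcal S$ consist of $\lfloor l/(4d)\rfloor$ independent uniform vectors from $\{\pm1\}^k$, and put $h(w)=\max_{\sigma\in\mathcal S}|\sigma^\top w|$. By Lemma A.2, with probability $1-o(1)$,
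$$h(\Pi e_j)\le1/s\quad\forall j,\qquad h(w)\ge(1-2s^{-1/4})\,\varphi(w)\quad\forall w. \tag{10}$$
Fix such a set $\mathcal S$. For $t\in[1/s,\sqrt{1-\epsilon}\,]$, let $\Xi_t$ be the unit ball of the norm
$$\|\xi\|_{(t)}=\max\left\{t\,h((I-\Pi)\xi)+\frac{\|V\xi\|_\infty}b,\ \ s^6\|H\xi\|_\infty\right\}. \tag{11}$$
It is an intersection of at most $2d|\mathcal S|+k\le l$ slabs.

Each term in (11) has its own role. The term with $H$ forces any risky distribution to put variance into the small entries $r(\xi)$. The term with $h$ charges such variance a factor of about $2\ln l$. The term with $V$ prevents the violating scenarios from bearing any of this charge.

**Proposition 3.1** *For large $l$, the support $\Xi_t$ contains all $z_i$, and its load is at most $t(1+2/s)$. Moreover, uniformly in $t$ and in $\eta\in(0,1/s]$,*
$$\pi\big((1-\eta)b\big)\le(1+o(1))\,\epsilon\,\frac{1-t^2}{\epsilon+2t^2\ln l}.$$

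**Proof:** By (6), $\|z_i\|_{(t)}=1$ once $s^2\ge b$. By (10),
$$\|e_j\|_{(t)}\le\max\{t(1+1/s)+s^{-8},\,s^{-2}\}\le t(1+2/s).$$
This proves the first two claims.

Fix $\mathbb P\in\mathcal P_{\Xi_t}$ and let $p$ be its violation probability. Abbreviate $\tilde a=a(\tilde\xi)$, $\tilde r=r(\tilde\xi)$ and $R=\mathbb E|\tilde r|^2\le1$.

We first bound $R$ from below. We have
$$|V\tilde r|^2=|\tilde r|^2+\tilde r^\top H\tilde r=|\tilde r|^2+\tilde\xi^\top H\tilde\xi-2\tilde a^\top H\tilde\xi+\tilde a^\top H\tilde a .$$
On the support, $\|H\xi\|_\infty\le s^{-6}$. The entries of $H$ and $V$ are at most $s^{-8}$ in absolute value. Thus (8) and (9) give $\mathbb E|V\tilde r|^2\le R+3s^{-4}$ and $\mathbb E\|V\tilde a\|^2_\infty\le s^{-12}$. By Minkowski's inequality,
$$\mathbb E\|V\tilde\xi\|_\infty^2\le(\sqrt R+2s^{-2})^2\le R+8s^{-2}. \tag{12}$$
Markov's inequality now yields
$$R\ge(1-\eta)^2p/\epsilon-8s^{-2}. \tag{13}$$

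We next bound $R$ from above. By (11), the quantity $t\,h((I-\Pi)\xi)$ is at most 1 on $\Xi_t$, and it is at most $\eta$ at violating points. Hence
$$t^2\,\mathbb E\,h((I-\Pi)\tilde\xi)^2\le1-p+\eta^2 .$$
We also have $\varphi((I-\Pi)\xi)\ge\varphi(\xi)-\sqrt s\,|\Pi\xi|$. Here $\mathbb E\,\varphi(\tilde\xi)^2=1+(s-1)R\ge1$, whereas $s\,\mathbb E|\Pi\tilde\xi|^2=2s/d=o(1)$. By (10) and Minkowski's inequality,
$$(1-o(1))\,t^2\left(1+(s-1)R\right)\le1-p+\eta^2. \tag{14}$$

Substitute (13) into (14) and use $s\sim2\ln l$. This gives
$$\frac p\epsilon\left(\epsilon+(2-o(1))\,t^2\ln l\right)\le1-t^2+o(1).$$
None of the error terms depends on $\mathbb P$, $t$ or $\eta$. Since $1-t^2\ge\epsilon$, the claim follows. ∎

Let $\Lambda^*(l,\rho,\epsilon)$ be the supremum of the loss over all instances that satisfy the distributional assumptions, have at most $l$ support constraints, and have load at most $\rho$.

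**Theorem 3.2 (Worst-Case Loss)** *For fixed $\epsilon\in(0,1)$ and $l\to\infty$, uniformly in $\rho\in(0,\sqrt{1-\epsilon}\,]$,*
$$\Lambda^*(l,\rho,\epsilon)=(1+o(1))\max\left\{1,\frac{\epsilon+2\rho^2\ln l}{1-\rho^2}\right\}.$$
*The lower bound is attained by intersections of slabs, with $m$ and $k$ polylogarithmic in $l$.*

**Proof:** The upper bound follows from Theorem 2.1. If $\rho<2/s$, the maximum equals 1 for large $l$, and the lower bound is trivial. Otherwise take $t=\rho/(1+2/s)$ and $x=(1-1/s)b$. The support $\Xi_t$ has load at most $\rho$. Lemma 3.1 shows that $x$ is regular and rejected, and Proposition 3.1 gives the required bound on $\pi(x)$. ∎

**Remark 3.2** In this example the logarithmic loss is caused by the S-lemma, and it also affects optimal values. Fix $\rho$ and minimize $x$. By Lemma 3.1, the approximation cannot go below $b$, a value that is already safe without support information.

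However, (12) and (14) give $\mathbb E\|V\tilde\xi\|_\infty^2=O(1/\ln l)$ on $\mathcal P_{\Xi_t}$. The CVaR at level $\epsilon$ of any random variable $\tilde v$ is at most $(\mathbb E\tilde v^2/\epsilon)^{1/2}$. Thus the true Worst-Case CVaR constraint with equal scaling parameters, and hence also (1), accepts some $x=O(b/\sqrt{\ln l})$.

## 4 Intractability beyond the Exactness Threshold

Fix $\epsilon_0\in(0,1)$ and $\delta\in(0,1)$. For large $l$, Corollary 2.1 shows that the SDP (2) characterizes (1) for all regular decisions and all $\epsilon\le\epsilon_0$, provided that the squared load is at most
$$(1-\delta)\,\frac{1-\epsilon_0}{2\ln l}.$$
We now show that no efficient method can replace $1-\delta$ by $1+\delta$.

**Theorem 4.1** *Fix $\epsilon_0,\delta\in(0,1)$. Suppose that a polynomial-time algorithm decides whether $\pi(x)\le\epsilon$ on all rational inputs in which $\epsilon\le\epsilon_0$, the decision $x$ is regular, the support is an intersection of $l$ slabs centered at the mean, and the squared load is at most*
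$$(1+\delta)\,\frac{1-\epsilon_0}{2\ln l}. \tag{15}$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof:** Let $\gamma_\infty$ denote the function $\gamma$ of the cube $[-1,1]^N$, where $N$ is large. We use the algorithm to evaluate $\gamma_\infty$, and then to solve MAX-CUT on $N$ vertices.

*Step 1: A base instance just above the threshold.* Choose a rational $b>1$ such that $\epsilon_1=b^{-2}\le\epsilon_0$ and $1-\epsilon_1\le(1+\delta/4)(1-\epsilon_0)$. Carry out the construction of Section 3.3 with $\epsilon_1$ in place of $\epsilon$ and $l_1=N^J$ in place of $l$, where $J$ is a large integer constant. Choose a rational $t$ with
$$2t^2\ln l_1=(1+\delta/4+o(1))(1-\epsilon_1).$$
The construction takes polynomial time, and (10) holds with probability $1-o(1)$. This is the only random step, and we assume that it succeeds.

Let $x=(1-\eta)b$ with rational $\eta\in(0,1/s]$, and let $F\subseteq\Xi_t$ be the set of violating points. The set $F$ is symmetric, and $\|\xi\|_{(t)}>1-\eta$ on $F$. Below, $\gamma$ refers to $\Xi_t$. By Proposition 3.1 and Lemma 2.1(ii), there is a constant $\omega>0$, independent of $N$ and $\eta$, such that
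$$\sup_{\mathbb P\in\mathcal P_{\Xi_t}}\mathbb P(F)\le\epsilon_1-\omega,\qquad\gamma\big((I-\Pi)/k\big)\le2. \tag{16}$$

*Step 2: Attaching a cube.* Let $C\succ0$ be a rational matrix of order $N$ with $\gamma_\infty(C)\le2/N$. Consider the random vector $(\tilde\xi,\tilde u)$ with mean zero, covariance $\operatorname{diag}(\Sigma,C)$ and support
$$\{(\xi,u):\|\xi\|_{(t)}+\|u\|_\infty\le1\},$$
together with the inequalities (7). The decision $x$ remains regular. The support has at most $2Nl_1$ slabs. By subadditivity, its squared load is at most $\gamma(\Sigma)+2/N\le(1+o(1))t^2$. Since $(1+\delta/4)^2<1+\delta$, the bound (15) holds when $J$ and $N$ are large.

We claim that the risk of this instance is $f(\gamma_\infty(C))$, where
$$f(c)=\sup\left\{\mathbb P(F):\ \mathbb P\in\mathcal P_{\Xi_t},\ \ \mathbb E_{\mathbb P}(1-\|\tilde\xi\|_{(t)})^2\ge c\right\},\qquad0\le c\le2/N .$$
This problem is feasible, as the uniform distribution on the $\pm e_j$ shows.

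Every admissible joint distribution satisfies
$$\gamma_\infty(C)\le\mathbb E\|\tilde u\|_\infty^2\le\mathbb E(1-\|\tilde\xi\|_{(t)})^2,$$
so the risk is at most $f(\gamma_\infty(C))$. Conversely, suppose that $\mathbb P\in\mathcal P_{\Xi_t}$ has $v=\mathbb E(1-\|\tilde\xi\|_{(t)})^2\ge\gamma_\infty(C)$. Take an independent symmetric vector $\tilde u'$ in the cube with covariance $C/v$, and set $\tilde u=(1-\|\tilde\xi\|_{(t)})\tilde u'$. The pair $(\tilde\xi,\tilde u)$ is admissible, which proves the claim.

*Step 3: The function $f$ decreases at a definite rate.* We show that
$$f(c')\ge f(c)+\frac\omega3(c-c'-\eta^2)\qquad\text{whenever } 0\le c'\le c-\eta^2,\ \ c\le 2/N. \tag{17}$$
Let $\mathbb P$ be feasible for $f(c)$. We may assume that it is symmetric. Put $p=\mathbb P(F)$ and $D=\mathbb E[\tilde\xi\tilde\xi^\top;\tilde\xi\notin F]$. Since $v^2\le1-(1-v)^2$ for $v\in[0,1]$, Lemma 2.1(i) gives
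$$\gamma(D)\le\mathbb E\left[\|\tilde\xi\|_{(t)}^2;\tilde\xi\notin F\right]\le1-p-c+\eta^2 .$$
With $\theta=(c-c'-\eta^2)/3$, add the following three symmetric measures on $\Xi_t$:

- the restriction of $(1-\theta)\mathbb P$ to $F$;
- the uniform measure of mass $\theta\epsilon_1$ on the points $\pm z_i\in F$;
- a measure with second moment $(1-\theta)D+\theta(I-\Pi)/k$ and mass at most $(1-\theta)\gamma(D)+2\theta$, which exists by (16).

By (6), the sum has second moment $\Sigma$. Its mass is at most $1-c+\eta^2+3\theta=1-c'$. Placing the missing mass at the origin yields a distribution feasible for $f(c')$. Its violation probability is at least $(1-\theta)p+\theta\epsilon_1\ge p+\theta\omega$. This proves (17).

*Step 4: Evaluating $\gamma_\infty$.* Given a rational $\Delta>0$, choose $\eta$ with $\eta^2\le\Delta/2$. All risks above lie in $[0,\epsilon_0]$. Bisection on $\epsilon$ with the assumed algorithm therefore computes them to within $\omega\Delta/20$.

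Since $\gamma_\infty(cI)=c$, we can estimate in this way both $f(\gamma_\infty(C))$ and $f(c)$, for any rational $c\in(0,2/N]$. If the first estimate is at least the second, (17) implies $\gamma_\infty(C)<c+\Delta$. Otherwise it implies $\gamma_\infty(C)>c-\Delta$. Bisection on $c$ thus determines $\gamma_\infty(C)$ to within $2\Delta$, in time polynomial in the encoding lengths of $C$ and $\Delta$.

*Step 5: Solving MAX-CUT.* The cut polytope $\operatorname{conv}\{(u_iu_j)_{i<j}:u\in\{\pm1\}^N\}$ contains the ball of radius $1/N$ about the origin and lies in the ball of radius $N$. For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [6, §4.3]. It therefore suffices to solve the weak membership problem.

Complete a given point to a symmetric matrix $G$ with unit diagonal. If $G\not\succeq0$, the point is outside the polytope. Otherwise let $\chi\in(0,1)$ be a tolerance. By Lemma 2.1(i), $\gamma_\infty(G+\chi I)\le\operatorname{Tr}(G+\chi I)\le2N$. Step 4 thus applies to $C=(G+\chi I)/N^2$ and certifies one of the following statements.

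- $\gamma_\infty(G+\chi I)>1+\chi$. Then $\gamma_\infty(G)>1$, and the point is outside the polytope.
- $\gamma_\infty(G+\chi I)\le1+3\chi$. Then some random vector in the cube has second moment $(G+\chi I)/(1+3\chi)$. Round its entries independently to $\pm1$, preserving their conditional means. The off-diagonal moments do not change, so the point divided by $1+3\chi$ lies in the polytope.

This solves weak membership, and hence MAX-CUT, in randomized polynomial time. ∎

**Remark 4.1** Theorem 4.1 concerns exact feasibility. It does not exclude a polynomial-time approximation whose loss above the threshold is smaller than that in Theorem 3.2. We also make no claim about upper bounds for supports that are not symmetric about the mean.

## A Violating Scenarios and Random Sign Vectors

The first lemma adapts the duality argument of [15, Theorem 3.6].

**Lemma A.1** *Let $x\notin\mathcal Y(\epsilon)$ be regular. For every $p>\epsilon$ close enough to $\epsilon$, there are at most $m$ violating points in $\Xi$, with nonnegative weights of total mass $p$, that satisfy (4).*

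**Proof:** Let $F=\{\xi\in\Xi:\max_iL_i(x,\xi)>0\}$. Let $\bar p\le1$ be the supremum of the total mass of the finitely supported nonnegative measures $\nu$ on $F$ with
$$\int[\xi^\top\,1]^\top[\xi^\top\,1]\,\nu(\mathrm d\xi)\preceq\Omega. \tag{18}$$
The zero measure is strictly feasible. Lagrange duality therefore gives $M\succeq0$ with $\operatorname{Tr}(\Omega M)=\bar p$ and $q_M\ge1$ on $F$.

Suppose that $\bar p\le\epsilon$. We verify (2) with $\beta=-1$ and $\tau_{0j}=0$. Its first two lines are immediate. For the third line there are two cases, by regularity.

If $\max_\Xi L_i(x,\cdot)>0$, the convex system $L_i\ge0$, $w_j\le0$ has a strictly feasible point. By continuity, the convex function $q_M-1$ is nonnegative on its solution set. The convex Farkas lemma [15, Lemma 2.1] provides $\alpha_i\ge0$ and $\tau_{ij}\ge0$ satisfying the third line of (2). Here $\alpha_i=0$ is impossible, because it would give $q_M\ge1$ on $\Xi$ and thus $\bar p\ge1$.

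If $\max_\Xi L_i(x,\cdot)<0$, choose $\alpha_i$ so large that $\alpha_iL_i+1\le0$ on $\Xi$, and apply the same lemma to $q_M-\alpha_iL_i-1$.

It follows that $x\in\mathcal Y(\epsilon)$, a contradiction. Hence $\bar p>\epsilon$, and by scaling, every $p\in(\epsilon,\bar p)$ is the mass of a feasible measure. Assign each atom to an inequality that it violates, and replace each group by its barycenter. The barycenters lie in $F$, and (18) is preserved by Jensen's inequality. Taking the Schur complement in (18) gives (4). ∎

Estimates of the following kind are known up to constant factors, see Montgomery-Smith [9] and Litvak *et al.* [8]. We need the leading constant, which a standard change of measure provides.

**Lemma A.2** *With the parameters of Section 3.3, property (10) holds with probability $1-o(1)$.*

**Proof:** Since $|\Pi e_j|^2=2/d$, Hoeffding's inequality shows that the first part of (10) fails with probability at most $2lk\exp(-d/(4s^2))=o(1)$.

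For the second part, fix a unit vector $w$. Put $\lambda=s^{-1/4}$ and
$$v=\frac{a(w)+s\,r(w)}{\varphi(w)}.$$
From $\varphi(w)\ge1$ and (9) we obtain
$$\|v\|_\infty\le1,\qquad|v|^2\le s,\qquad\sum_jv_j^4\le2,\qquad v^\top w=\varphi(w).$$

Let $\mathbb Q$ be the law of independent signs $\tilde\sigma_j$ with means $v_j$. Its log-density with respect to the uniform law is $\tilde Z=\sum_j\ln(1+v_j\tilde\sigma_j)$. Under $\mathbb Q$,
$$\mathbb E\tilde Z=\sum_j\sum_{i\ge1}\frac{v_j^{2i}}{2i(2i-1)}\le\sum_j\frac{v_j^2+v_j^4}2\le\frac s2+1,$$
$$\operatorname{Var}\tilde Z=\sum_{j:|v_j|<1}(1-v_j^2)\operatorname{artanh}^2v_j\le|v|^2\le s .$$
Under the same law, $\tilde\sigma^\top w$ has mean $\varphi(w)$ and variance at most 1. The inequalities of Cantelli and Chebyshev give
$$\mathbb Q\left(\tilde\sigma^\top w\ge\varphi(w)-\lambda\right)\ge\frac{\lambda^2}2,\qquad\mathbb Q\left(\tilde Z>\frac s2+1+\frac{2\sqrt s}\lambda\right)\le\frac{\lambda^2}4 .$$
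A uniform sign vector therefore satisfies $\tilde\sigma^\top w\ge\varphi(w)-\lambda$ with probability at least
$$\frac{\lambda^2}4\exp\left(-\frac s2-1-2s^{3/4}\right).$$
By the choice of $s$ and $|\mathcal S|$, the event $h(w)<\varphi(w)-\lambda$ has probability at most
$$\exp\left(-\exp\left((\tfrac12-o(1))(\ln l)^{4/5}\right)\right).$$

The unit sphere has a net of radius $\lambda/(2\sqrt k)$ with $\exp((\ln l)^{O(1)})$ points. With probability $1-o(1)$, we thus have $h\ge\varphi-\lambda$ on the whole net. Both functions are $\sqrt k$-Lipschitz, so $h\ge\varphi-2\lambda\ge(1-2\lambda)\varphi$ on the sphere. Homogeneity completes the proof. ∎
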